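# Structural Causal Bandits with Carry-Over: When Can an Agent Learn Where to Intervene?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that intervenes on one causal system for $H$ consecutive rounds, when both causal effects and unobserved confounders may carry over between rounds. The agent knows the causal diagram but not the mechanisms, and its reward depends on a fixed number of recent outcomes. We determine for which diagrams it can learn where to intervene. Every diagram falls into one of three classes, which can be told apart in polynomial time. In the first, the problem reduces to a tabular Markov decision process. In the second, polynomially many episodes suffice, but polynomial time does not unless noisy parities can be learned. In the third, $2^{\Omega(H)}$ episodes are necessary. The criterion uses a dynamic version of the territory of Lee and Bareinboim. It asks whether this territory has an infinite c-component, and whether an intervention can influence that component without cutting it. We assume no observability, mixing or positivity condition, and confounders may have arbitrary domains.

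## 1 Introduction

In a structural causal bandit, each arm is an intervention on a causal model with a known diagram. Lee and Bareinboim [2018] showed that, in the presence of unobserved confounders (UCs), fixing a variable can destroy a correlation on which the reward depends. They characterized the intervention sets that can be optimal through two graphical objects, the *territory* of the UCs and its *border*. In their setting every pull draws a fresh copy of the system. A patient or a machine, however, is the same system from one round to the next.

Several works have added time to this picture. Dhir [2021] and Aglietti et al. [2021] optimize each period given earlier interventions, and Kwon et al. [2025] extend possibly-optimal sets to account for later effects. Lee and Bareinboim [2020] prune the scopes of policies. Zhang and Bareinboim [2020] bound the regret of treatment regimes by domain sizes in a reduced diagram. Xu et al. [2026] build Markov states from diagrams without UCs. Polynomial sample bounds are also known when in-degrees and c-components are bounded [Acharya et al., 2018, Sawarni et al., 2023]. These results do not say which diagrams remain learnable as the horizon grows.

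A second line of work concerns partial observability, which is what a UC between rounds creates. Partially observable Markov decision processes (POMDPs) can require exponentially many episodes [Krishnamurthy et al., 2016]. Hidden Markov models can be as hard to learn as noisy parities [Mossel and Roch, 2005]. Positive results usually assume that observations reveal the hidden state in a quantitative sense [Liu et al., 2022]. The closest graphical result is that of Altabaa and Yang [2024], who bound sample complexity by the size of a separator between past and future. Their bound also needs a conditioning assumption on the unknown parameters, and it gives only a sufficient condition.

Interventions add a feature that these models do not isolate: the agent's actions change the confounding structure. Suppose each round has $Z\to X\to Y$ and $X\leftrightarrow Y$, and that $Y_{t-1}\to Y_t$. Adding $Z_{t-1}\leftrightarrow Z_t$ costs nothing, because the agent can override $Z$. Adding $X_{t-1}\leftrightarrow X_t$ instead makes learning exponentially hard. If $Z$ is then declared non-manipulable, polynomially many episodes suffice again. The agent still acts on a confounded process in every round, but each of its interventions now severs that process.

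Our contributions are as follows. (1) We define the dynamic territory, show that everything outside it can be overridden or ignored, and show that every node inside it can be decisive. (2) We prove a trichotomy over all diagrams (Thm. 4). It gives a necessary and sufficient graphical condition for polynomial sample complexity. Under the noisy parity assumption, it gives one for polynomial time as well. (3) We give a learner for the intermediate class, in which the agent can create exponentially many c-components, each of unbounded size.

**Big picture.** Markov decision processes (MDPs), hidden Markov models and POMDPs are usually treated as three modeling choices. At the resolution of polynomial versus exponential cost, they are the only three behaviors a causal diagram can have. Which one occurs depends on where the agent may intervene.

### Preliminaries: notations and structural causal models

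A structural causal model (SCM) has one exogenous variable for each node and one for each bidirected edge. These variables are independent and otherwise arbitrary. Each node is a function of its parents and its exogenous variables. A *c-component* is a maximal set of nodes connected by bidirected edges. We write $G[\mathbf S]$ for an induced subgraph and $Pa(K)$ for $K$ together with its parents. A node is *clamped* if it is intervened on, and *free* otherwise. Total variation distance is written $\mathrm{TV}$. Proofs are in the appendices.

## 2 Structural causal bandits with carry-over

Let $\mathbf V$ be a set of $n$ variables containing an outcome $Y$. Some variables other than $Y$ are *manipulable*. Each variable $X$ has a copy $X_t$, called a *node*, in every round $t\in\mathbb Z$. We identify a set of variables with the set of all their copies.

A *dynamic diagram* $G$ is an acyclic graph on the nodes, with directed and bidirected edges, that is invariant under shifts of time. Directed edges never point to an earlier round. The rounds at the ends of an edge differ by at most $L\ge1$. We assume that $Y$ has a manipulable ancestor, since otherwise all policies are equally good.

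A *model* is an SCM on rounds $1,\dots,H$ that conforms to $G$. Each node has a known domain of size at most $q$. As usual in episodic learning, mechanisms may differ between rounds.

In round $t$ the agent plays an *arm*, which clamps some manipulable nodes of that round to chosen values. It then sees all values of the round. The *null arm* clamps nothing. A *policy* chooses arms from the whole history. Its *value* is
$$\mathbb E\sum_{t\le H} r_t(Y_{t-m+1},\dots,Y_t),$$
where the $r_t$ are known functions into $[0,1]$ and the *reward window* $m$ is a constant. Outcomes before round 1 are omitted.

A *learner* plays independent episodes and must output, with probability $1-\delta$, a policy whose value is within $\varepsilon$ of the optimum. "Polynomial" means polynomial in $q$, $H$, $1/\varepsilon$ and $\log(1/\delta)$, for fixed $G$ and $m$. A polynomial-time learner must output a policy that runs in polynomial time.

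### Property 1. Memory travels along free confounded nodes

Order the nodes topologically, round by round. For a free node $i$, let $K_i$ be its c-component among the free nodes up to $i$. Its *context* $z_i$ consists of the set $K_i$ and the values of $Pa(K_i)\setminus\{i\}$.

Let $Q[K](\mathbf v)$ be the probability that every node of $K$ outputs its value in $\mathbf v$ when its parents are set according to $\mathbf v$. This quantity factors over c-components [Tian and Pearl, 2002a]. Hence a trajectory with arms $a_t$ and values $\mathbf v$ has probability
$$\prod_t \pi(a_t\mid \text{history})\prod_{i\text{ free}}p_i(v_i\mid z_i),\qquad p_i=\frac{Q[K_i]}{Q[K_i\setminus\{i\}]}.\tag{1}$$
The kernel $p_i$ is arbitrary where the denominator vanishes.

### Property 2. Confounding is bounded or periodic

Put $\Delta=(nL)^2$.

**Proposition 1.** *Let $\mathbf S\subseteq\mathbf V$.*

*(a) A finite c-component of $G[\mathbf S]$ has at most $n$ nodes. An infinite one is invariant under a shift by some $p$ with $1\le p\le nL$.*

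*(b) Two nodes of one c-component, in rounds $s\le t$, are joined by a bidirected path of $G[\mathbf S]$ inside rounds $s-\Delta,\dots,t+\Delta$.*

Let $C$ be an infinite c-component and $X$ any node, in round $a$. By (b), the nodes of $C$ after round $a+\Delta$ lie in a single c-component $C^+(X)$ of $G[C\setminus\{X\}]$. Those before round $a-\Delta$ lie in a single c-component $C^-(X)$. All other c-components of $G[C\setminus\{X\}]$ lie within $\Delta$ rounds of $X$.

**Definition 1 (Cutting and steering).** The node $X$ *cuts* $C$ if $C^+(X)\ne C^-(X)$. It *steers* $C$ if it is manipulable, does not cut $C$, and has a proper descendant in $C^+(X)$.

In particular, every manipulable ancestor of $C$ outside $C$ steers it.

## 3 Graphical characterization of learnability

We first identify the part of the diagram that matters. A bidirected path from a node of round $s$ runs *through the past* if all its interior nodes lie in rounds before $s$. A single edge qualifies.

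**Definition 2 (Dynamic territory and border).** The *dynamic territory* $\mathbf T$ is the smallest set of variables that contains $Y$ and satisfies the following rules.

- **(T1)** Every non-manipulable parent of $\mathbf T$ is in $\mathbf T$.
- **(T2)** If $Z\in\mathbf T$ and a bidirected path through the past leads from $Z_s$ to $W_t$ with $t<s$, then $W\in\mathbf T$.
- **(T3)** Let $Z\in\mathbf T$, and let $X_s$ equal $Z_s$ or be joined to it by a bidirected path through the past. If a directed path inside round $s$, possibly of length zero, leads from $X_s$ to a parent of a node of $\mathbf T$, then all its variables are in $\mathbf T$.

The *border* is $\mathbf B=Pa(\mathbf T)\setminus\mathbf T$. By (T1), its variables are manipulable.

Rule (T1) keeps variables that the agent cannot set. Rule (T2) keeps variables that carry information about a UC before that UC acts on $\mathbf T$. Rule (T3) keeps variables that respond to randomness the agent sees too late. If no edge joins different rounds and all variables but $Y$ are manipulable, then $\mathbf T$ and $\mathbf B$ are the minimal UC-territory and interventional border of Lee and Bareinboim [2018].

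The *reduced model* $M^\circ$ keeps the mechanisms of $\mathbf T$, turns each border node into a manipulable constant without parents or UCs, and deletes all other nodes. An agent facing $M$ can play $M^\circ$ by always clamping the border.

**Proposition 2 (Soundness).** *$M$ and $M^\circ$ have the same optimal value.*

Conversely, advance knowledge about any node of $\mathbf T$ can be worth a constant amount of reward. This holds even if the node is not an ancestor of $Y$, or if all intermediate nodes on its paths to $Y$ can be overridden.

**Proposition 3 (Every node of the territory can be decisive).** *There are constants $w,q_0$ and $\gamma\in(0,1)$, depending only on $G$, with the following property. Let $Z^*$ be a node of $\mathbf T$ in round $s$. There is an SCM conforming to $G$ on rounds $s-w,\dots,s+w$, with domains of size at most $q_0$, in which $Z^*$ reads an extra independent fair bit $\sigma$. There are also a reward in $[0,1]$, depending on the outcomes of these rounds, and a number $v$, such that:*

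*(a) every policy has value at most $v$;*

*(b) some policy that is told $\sigma$ just before round $s$ has value at least $v+\gamma$. On each run, this policy either clamps nothing before round $s$ or ignores $\sigma$.*

*If $G$ contains $Y_{t-1}\to Y_t$, the reward can be a function of the last outcome alone.*

**Definition 3 (Classes).** A *chain* is an infinite c-component of $G[\mathbf T]$. The diagram is of *class I* if it has no chain, of *class II* if it has chains but none is steered, and of *class III* if some chain is steered.

One part of the main theorem uses the standard assumption on learning parity with noise (LPN) [Blum et al., 1993]. Let $\varphi\in\{0,1\}^k$ be a uniform secret. A sample is $(x,\langle\varphi,x\rangle\oplus e)$, with $x$ uniform and $e\sim\mathrm{Bernoulli}(\nu)$. The assumption is that, for every constant $\nu\in(0,1/2)$, no $\mathrm{poly}(k)$-time algorithm distinguishes such samples from uniform ones with constant advantage.

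**Theorem 4 (Trichotomy).** *Let $G$ be a dynamic diagram.*

1. *In class I, the reduced model is an MDP with $\mathrm{poly}(q)$ states and actions. There is a polynomial-time learner, and regret $\tilde O(\mathrm{poly}(q,H)\sqrt N)$ is achievable over $N$ episodes.*
2. *In class II, polynomially many episodes suffice. Under the LPN assumption there is no polynomial-time learner.*
3. *In class III, every learner needs $2^{\Omega(H)}$ episodes on some model.*

*The upper bounds hold for every $m$. The lower bounds hold with $\delta=1/3$ and constants $q,m,\varepsilon$ that depend only on $G$. They hold with $m=1$ if $G$ contains $Y_{t-1}\to Y_t$.*

The classification also covers hidden variables that have their own dynamics. Suppose some non-manipulable variables other than $Y$, each with at most $q$ values, are never observed. The *latent projection* is a graph on the observed nodes. It has a directed edge for every directed path with hidden interior. It has a bidirected edge for every collider-free path with hidden interior and arrowheads at both ends.

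**Proposition 5 (Hidden states).** *Theorem 4 remains true with hidden variables, when the class is read from the latent projection.*

## 4 Algorithmic characterization of learnability

**Proposition 6.** *For a diagram as in Section 2, the territory and the class can be computed in time polynomial in $n$ and $L$.*

We now construct the learner for diagrams with no steered chain. It works in the reduced model, which we call $M^*$. In this section policies are deterministic, and $P^M_\pi$ denotes the law of a trajectory.

A model is *positive* if each node takes each value with positive probability, whatever its parents and UCs. For a positive model $M$ on the reduced diagram, put
$$e_i^M(z)=\mathrm{TV}\big(p_i^M(\cdot\mid z),\,p_i^{M^*}(\cdot\mid z)\big).$$
We set $e^M_i=0$ when $i$ is clamped. Let $\Lambda=\Delta+L$.

**Definition 4 (Quiet node).** Consider a trajectory and a free node $i$ in round $b$. Let $a$ be the earliest round that meets $Pa(K_i)$. The node is *quiet* if the null arm was played in every round $t$ with $a+\Lambda<t<b-\Lambda$. Define
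$$d_\pi(i,z)=P^{M^*}_\pi(i\text{ is quiet and }z_i=z),\qquad \mathrm{Err}_M(\pi)=\sum_{i,z}d_\pi(i,z)\,e^M_i(z).$$

There can be exponentially many quiet contexts, but a policy has little influence on which of them occurs. In the next two statements, $\Gamma$ is a polynomial in $q$ and $H$ that depends only on $G$.

**Proposition 7 (Coverage).** $\sum_{i,z}\max_\pi d_\pi(i,z)\le\Gamma$.

This is a coverability bound in the sense of Xie et al. [2023], restricted to quiet nodes. The main step is to show that quiet nodes control all the others.

**Proposition 8 (Transfer).** *Suppose no chain is steered. For each policy $\pi$ one can construct, without knowing $M^*$, a set $\mathsf{Probe}(\pi)$ of at most $\Gamma$ policies such that every positive $M$ satisfies*
$$\mathrm{TV}(P^M_\pi,P^{M^*}_\pi)\le\Gamma\max_{\pi'\in\mathsf{Probe}(\pi)}\mathrm{Err}_M(\pi').$$

**Proposition 9 (Finite class).** *For each $\eta\in(0,1)$ there is a class $\mathcal M_\eta$ of positive models, independent of $M^*$, with $\log|\mathcal M_\eta|\le\mathrm{poly}(q,H,1/\eta)$. Some $\bar M\in\mathcal M_\eta$ satisfies $\mathrm{TV}(P^{\bar M}_\pi,P^{M^*}_\pi)\le\eta$ for all $\pi$.*

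Algorithm 1 explores where the surviving models disagree, as Kwon et al. [2024] do for latent MDPs. It eliminates models by the classical Scheffé test [Devroye and Lugosi, 2001].

**Algorithm 1** Learning when no chain is steered

1. Set $\rho=\varepsilon/(4H)$, $I=\lceil4\Gamma^2/\rho\rceil$, $\eta=\rho/(40nHI\Gamma^2)$ and $\mathcal V=\mathcal M_\eta$.
2. Repeat at most $I$ times:
   - Find $M_1,M_2\in\mathcal V$ and $\pi$ with $\mathrm{TV}(P^{M_1}_\pi,P^{M_2}_\pi)>\rho$. If there are none, go to step 3.
   - Play each $\pi'\in\mathsf{Probe}(\pi)$ for $\lceil\eta^{-2}\log(2I\Gamma|\mathcal M_\eta|^2/\delta)\rceil$ episodes.
   - For each such $\pi'$, consider all events $\{P^{M'}_{\pi'}>P^{M''}_{\pi'}\}$ with $M',M''\in\mathcal M_\eta$. Delete from $\mathcal V$ every model whose probability for one of them differs from the observed frequency by more than $2\eta$.
3. Return an optimal policy of any model in $\mathcal V$.

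**Theorem 10.** *If no chain is steered, Algorithm 1 uses polynomially many episodes and returns an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

## 5 Examples

Start from $Z_t\to X_t\to Y_t$, $X_t\leftrightarrow Y_t$ and $Y_{t-1}\to Y_t$, with $Z$ and $X$ manipulable. In the last two rows, $W$ is a new variable without children.

| | Change | $\mathbf T$ | Class |
|---|---|---|---|
| (a) | add $Z_{t-1}\leftrightarrow Z_t$ | $X,Y$ | I |
| (b) | as (a), with $Z$ non-manipulable | $Z,X,Y$ | II |
| (c) | add $X_{t-1}\leftrightarrow X_t$ | $X,Y$ | III |
| (d) | as (c), with $Z$ non-manipulable | $Z,X,Y$ | II |
| (e) | as (d), and add $X_{t-2}\leftrightarrow X_t$ | $Z,X,Y$ | III |
| (f) | add $W_{t-1}\leftrightarrow W_t$ and $W_t\leftrightarrow Y_t$ | $X,Y$ | I |
| (g) | add $W_{t-1}\leftrightarrow W_t$ and $W_{t-1}\leftrightarrow Y_t$ | $W,X,Y$ | III |

Rows (a) to (d) show that the power to set one more variable can remove a computational barrier or create a statistical one. In (e), the new UC bypasses $X_t$, so clamping $X_t$ no longer cuts the chain. In (f), the outcome lies in an infinite c-component of $G$, yet the problem reduces to an MDP. In (g), moving one end of one edge by one round makes it exponentially hard.

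## 6 Conclusions

We classified dynamic causal diagrams by the cost of learning where to intervene. The territory determines which confounding the agent has to learn about. Persistent confounding inside it is a computational obstacle. It becomes a statistical obstacle exactly when the agent can influence it without cutting it.

The degrees of our polynomials depend on $G$ and are not optimized. The lower bounds use mechanisms that vary between rounds. We have not classified the restricted case in which $m=1$ and $Y_{t-1}\to Y_t$ is absent. The upper bounds hold there, but further diagrams may be tractable.

# Supplementary Material

## Appendix A: Structural causal bandits with carry-over

**Proof of Proposition 1.** (a) A c-component with more than $n$ nodes contains a connected set of $n+1$ nodes. Two of these are copies of one variable, at a distance $p\le nL$. Shifts permute c-components, so the shift by $p$ fixes this one. It is therefore infinite.

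(b) We use the cutting argument familiar from one-counter automata [Valiant and Paterson, 1975]. Suppose a shortest path visits a node $x$ before round $s-\Delta$. For each $\lambda\in\{s-\Delta,\dots,s\}$, let $u_\lambda$ be the last node before $x$, and $v_\lambda$ the first node after $x$, in a round at least $\lambda$.

Both nodes lie in rounds $\lambda,\dots,\lambda+L-1$. Relative to $\lambda$, the pair has at most $(nL)^2$ possible positions. So for some $\lambda'<\lambda$, the pair $(u_\lambda,v_\lambda)$ is the shift of $(u_{\lambda'},v_{\lambda'})$ by $\lambda-\lambda'$. Replace the segment between $u_\lambda$ and $v_\lambda$ by the shifted inner segment. This gives a shorter walk, a contradiction. The bound $t+\Delta$ is symmetric. ∎

## Appendix B: Graphical characterization of learnability

**Proof of Proposition 2.** Every policy for $M^\circ$ can be played in $M$, so we prove the converse.

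Let $\mathbf E$ contain the variables outside $\mathbf T$ from which a directed path inside one round, possibly of length zero, leads to a parent of $\mathbf T$. Then $\mathbf B\subseteq\mathbf E$. Within a round, no node of $\mathbf T$ has a child in $\mathbf E$, by (T3). No node outside $\mathbf E\cup\mathbf T$ has a child in $\mathbf E\cup\mathbf T$ in the same round. We may therefore order each round as $\mathbf E$, then $\mathbf T$, then the rest.

Let $i$ be a free node of $\mathbf T$ in round $s$, and follow a bidirected path from $i$ inside $K_i$. Its nodes in round $s$ lie in $\mathbf E\cup\mathbf T$, and consecutive ones are joined through the past. By (T3) and induction, none is in $\mathbf E$. By (T2), its earlier nodes are also in $\mathbf T$. Thus $K_i\subseteq\mathbf T$. The context $z_i$ involves only $\mathbf T\cup\mathbf B$, and $p_i$ is the same in $M$ and $M^\circ$.

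Given a policy $\pi$ for $M$, let a policy for $M^\circ$ maintain a virtual history of $M$. In each round it draws an arm from $\pi$ and samples the free nodes of $\mathbf E$ from their kernels. It plays that arm on $\mathbf T$, clamps $\mathbf B$ to the virtual values, and records the observed values of $\mathbf T$. It then samples the remaining free nodes from their kernels. By (1), the virtual history has the law of $\pi$ in $M$. It contains the real outcomes, so the two policies have equal value. ∎

**Proof of Proposition 3.** The construction uses parity checks across UCs, as in Lee and Bareinboim [2018, Prop. 4]. Secret keys that make information valuable also appear in van Merwijk et al. [2022]. To keep these devices from interfering with each other, we arrange that the informed agent's only decision is when to quit.

An *audit game* consists of:

- a finite SCM conforming to $G$ on an interval of rounds, in which $Z^*$ reads $\sigma$;
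- a cost $c_t>0$ for each round;
- a set $R$ of *audited* nodes of $\mathbf T$, and a prize function $g\ge0$ of their values.

Before each round the player may quit. Otherwise it pays $c_t$, plays an arm and sees the values. It receives $g$ if it completes all rounds without clamping a node of $R$.

An *informed* player is told $\sigma$ just before round $s$ and may play only null arms. An *uninformed* player is not told $\sigma$ and may play any arms. The *advantage* is the best informed payoff minus the best uninformed payoff.

Start with the single round $s$ and set $Z^*=\sigma$, $R=\{Z^*\}$, $c_s=1$ and $g=2Z^*$. All other nodes are constant. The advantage is $1/2$. Adding rounds with constant nodes and small costs reduces it arbitrarily little, and we do so whenever more rounds are needed.

Rank the variables by when they enter $\mathbf T$, exhausting (T1) and (T2) before each use of (T3). We show that an audited node $W$ that is not a copy of $Y$ can be replaced by finitely many nodes of lower rank, with an arbitrarily small loss of advantage.

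Each replacement appends new coordinates to some nodes. Old coordinates keep their mechanisms, and new ones use only values of nodes and fresh exogenous variables. A player of the old game can therefore imitate a player of the new game by generating the new coordinates privately. Below, $\ell$ is a large power of two. There are three cases, according to the rule that admitted $W$.

*(Rule T1.)* Here $W$ is non-manipulable and has a child $Z$ of lower rank. Let $Z$ copy $W$, audit $Z$ in place of $W$, and evaluate $g$ on the copy. The informed payoff is unchanged, and the uninformed payoff does not increase.

*(Rule T3.)* Here $W$ lies on a directed path $X^1\to\dots\to X^k$ in some round $t$, and $X^k$ has a child $Z'$ of lower rank. Moreover $X^1$ equals, or is joined through the past to, a node $Z$ of lower rank in round $t$.

If $X^1=Z$, give it a new coordinate $U$, uniform on $\mathbb Z_\ell$, and call it the only *witness*. Otherwise write the bidirected path as $Z=N^0\leftrightarrow\dots\leftrightarrow N^j=X^1$. Put independent uniform $U_1,\dots,U_j\in\mathbb Z_\ell$ on its edges. Let $N^0$ output $U_1$, let $N^i$ output $U_{i+1}-U_i$ for $0<i<j$, and let $X^1$ output $U=U_j$. The witnesses are $N^0,\dots,N^{j-1}$, which have lower rank by (T2).

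In both cases the witnesses' outputs sum to $U$, and $U$ is independent of everything seen before round $t$. Pass $U$ along the directed path to $Z'$. From $W$ onward, pass the old value of $W$ as well. Audit the witnesses and $Z'$ in place of $W$. Pay $g$, evaluated on the copy of $W$ at $Z'$, only if the copy of $U$ at $Z'$ equals the witnesses' sum.

The informed payoff is unchanged. If an uninformed player clamps no $X^i$, its prize is at most the old one. If it clamps some $X^i$, the value that reaches $Z'$ was chosen before round $t$ and equals $U$ with probability $1/\ell$. So the uninformed payoff rises by at most $\max g/\ell$.

*(Rule T2.)* Here there is a path $Z=N^0\leftrightarrow\dots\leftrightarrow N^k=W$, where $Z$ has lower rank and is later than all other nodes of the path. Let $t^*$ be the round after the latest of $N^1,\dots,N^k$. Let $\mathcal D$ be the old domain of $W$, and let $\omega$ be its old value.

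Put independent uniform vectors $U_1,\dots,U_k\in\mathbb Z_\ell^{\mathcal D}$ on the edges. Let $Z$ output $U_1$, let $N^i$ output $U_i-U_{i+1}$ for $0<i<k$, and let $W$ output the single entry $U_k[\omega]$. Multiply all costs from round $t^*$ onward by $\ell$, and audit $Z$ in place of $W$. If $U_1$ has exactly one zero entry, pay $\ell g$, using the index of that entry as the value of $W$. Otherwise pay nothing.

Call the player *lucky* if it reaches the decision of round $t^*$, has left $N^1,\dots,N^k$ free, and $U_1[\omega]=0$. It can compute whether it is lucky.

The differences $U_i-U_{i+1}$ and the vector $U_k$ are independent and uniform. At least one of them is first used in round $t^*-1$. Condition on all old exogenous variables and on the play up to the choice of arm in that round. If that play leaves $N^1,\dots,N^k$ free, the probability of being lucky is exactly $1/\ell$.

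Let the informed player follow its old strategy, but quit at $t^*$ unless it is lucky. Its expected cost is unchanged. Its expected prize is multiplied by $(1-1/\ell)^{|\mathcal D|-1}$, which tends to 1.

Now take an uninformed player who reaches $t^*$ unlucky. Given its history, each entry of $U_1$ is either uniform or known to be nonzero. Its expected prize is at most $|\mathcal D|\max g$, which is less than the next cost $\ell c_{t^*}$ when $\ell$ is large. An optimal player therefore quits when unlucky.

Imitate this player in the old game, with one change. If all of $N^1,\dots,N^k$ are left free, draw the new coordinates of round $t^*-1$ conditionally on being lucky. This multiplies the probability of every lucky run by $\ell$, which exactly offsets the factor $\ell$ in later costs and in the prize. On a lucky run, a unique zero of $U_1$ must be at $\omega$. So the imitation earns at least as much, and the uninformed payoff has not increased.

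*(Conclusion.)* Treat the variables in decreasing order of rank. After finitely many replacements, the advantage is still positive and only copies of $Y$ are audited. These cannot be clamped.

It remains to implement quitting. Choose a directed path from a manipulable node to a copy of $Y$ whose other nodes are non-manipulable. Shift it to start in each round of the game. Give its first node a flag with natural value 0, and copy the flag along the path. Interpret the first raised flag as quitting before that round.

The payoff is now a function of boundedly many consecutive outcomes, and we rescale it to $[0,1]$. If $Y_{t-1}\to Y_t$, let $Y$ also copy its earlier values from these rounds. The informed policy clamps a node only to quit, after which it ignores $\sigma$. There are finitely many choices of $Z^*$ up to shift, so the constants can be chosen uniformly. ∎

**Proof of Theorem 4.**

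*(Class I.)* By Proposition 2 we may work in $M^\circ$. Every context reaches back at most $\Delta+L$ rounds. By (1), the arms and values of the last $\Delta+L+m$ rounds form a Markov state. The reward of a round is a function of the next state.

For an episodic MDP with $S$ states and $A$ actions, optimistic Q-learning runs in polynomial time. With probability $1-\delta$, its regret over $N$ episodes is $O\big(\sqrt{H^5SAN\log(SAHN/\delta)}\big)$ [Jin et al., 2018]. For polynomial $N$, the uniform mixture of its policies is $\varepsilon$-optimal.

*(Class III.)* We realize a combination lock [Krishnamurthy et al., 2016] inside a chain. Let $X$ steer $C$, and fix a directed path from $X$ to a node $W\in C^+(X)=C^-(X)$. Choose a finite bidirected-connected set $J\subseteq C\setminus\{X\}$ containing $W$, an *early* node more than $\Delta$ rounds before $X$, and a *late* node more than $\Delta$ rounds after $X$.

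Take $k$ equally spaced shifts $(X^i,W^i,J^i)$. The spacing is a multiple of the period of $C$ and exceeds the span of $J$ by more than $2\Delta$. By Proposition 1(b), we can join the late node of $J^i$ to the early node of $J^{i+1}$ using only rounds strictly between those of $X^i$ and $X^{i+1}$.

From the late node of $J^k$, continue in $C$ while staying later than $X^k$. Stop at the first node $Z^*$ that is more than $w$ rounds later than all the sets $J^i$ and connecting paths. The nodes used, other than $Z^*$, are connected, lie in earlier rounds than $Z^*$, and avoid every $X^i$. Let $\mathcal T$ be a spanning tree of them, and attach $Z^*$ by the last edge. The construction occupies $O(k)$ rounds, so we may take $k=\Omega(H)$.

Put a fair bit on each of these edges, and let $\sigma$ be the bit at $Z^*$. Each node of $\mathcal T$ outputs the parity of its incident bits. The map from edge bits to parities is a bijection, as one sees by removing leaves. The sum of all parities is $\sigma$.

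Give $X^i$ an input bit with natural value 0, and copy it along the directed path. Let $x_i$ be the bit that $W^i$ reads from its parent on that path. For $\varphi\in\{0,1\}^k$, define $M_\varphi$ by letting $W^i$ add a private fair coin to its parity unless $x_i=\varphi_i$. In a reference model $M_\bot$, it always adds the coin. All these models also run the SCM of Proposition 3 in separate coordinates and use its reward.

If at least one coin is added, the vector of natural parities is uniform and independent of $\sigma$. This has two consequences. First, every policy has value at most $v$ in $M_\bot$. Second, every trajectory with $x\ne\varphi$ has the same probability in $M_\varphi$ and $M_\bot$. Indeed, the trajectory fixes $x$, and then $Q[\text{free nodes}]$ is the same in both models.

In $M_\varphi$, a policy can clamp each input to $\varphi_i$, compute $\sigma$ from the parities, and follow Proposition 3(b). It earns at least $v+\gamma$. By the two consequences above, any $\gamma/2$-optimal policy produces $x=\varphi$ with probability at least $\gamma/2$.

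Run a learner for $N$ episodes, and run its output for one more. In $M_\varphi$, the word $\varphi$ occurs with probability at least $\gamma/3$. The two models agree until it occurs, so the same holds in $M_\bot$. At most $N+1$ words occur in a run. Summing over $\varphi$ gives $N+1\ge\gamma2^k/3$.

*(Class II.)* The upper bound follows from Proposition 2 and Theorem 10. For the lower bound we adapt the embedding of Mossel and Roch [2005].

Using Proposition 1(b), follow a simple bidirected path in a chain until it first reaches a node $Z^*$ more than $kL+w$ rounds after its start. The path occupies $O(k)$ rounds and has at least $k$ other nodes, all earlier than $Z^*$. Define edge bits, parities, $\sigma$ and the reward as above.

Let $k$ of the earlier nodes each display a private fair bit $x_i$ and add $\varphi_ix_i$ to their parity. Let one of them also add $e\sim\mathrm{Bernoulli}(\gamma/4)$. The vector $o$ of natural parities is uniform and independent of $(x,e)$, and
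$$\sigma=\Big(\bigoplus_j o_j\Big)\oplus\langle\varphi,x\rangle\oplus e .$$
A policy that knows $\varphi$ guesses $\sigma$ with error probability $\gamma/4$. The optimal value is therefore at least $v+3\gamma/4$.

One sample $(x,y)$ suffices to simulate an episode under any policy. Draw $o$ uniformly, set $\sigma=y\oplus\bigoplus_jo_j$, and run the constant-size SCM of Proposition 3. If the samples are uniform, $\sigma$ is independent of $(x,o)$ and every policy has value at most $v$. If they are LPN samples, a learner with $\varepsilon=\gamma/4$ returns a policy of value at least $v+\gamma/2$ with probability $2/3$. Estimating this value on fresh samples distinguishes the two cases. A polynomial-time learner would thus contradict the assumption. ∎

## Appendix C: Algorithmic characterization of learnability

**Proof of Proposition 6.** The shortening in Proposition 1(b) keeps interior nodes in the past. So the bidirected paths in (T3) need only $\Delta$ earlier rounds.

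For (T2), take a shortest qualifying path to any copy $W_t$. If $t<s-nL$, consider for each $\lambda\in\{s-nL,\dots,s\}$ the last node of the path in a round at least $\lambda$. Two of these nodes have the same position relative to their levels. Shifting the tail of the path gives a shorter qualifying path. Hence $t\ge s-nL$, and $2\Delta$ earlier rounds suffice. Thus $\mathbf T$ can be computed by reachability in a window of polynomial size.

A chain exists exactly when $G[\mathbf T]$ has a bidirected-connected set of $n+1$ nodes. A manipulable node $X$ in round 0 steers a chain exactly when it has a proper descendant $W$ with bidirected paths in $G[\mathbf T]\setminus\{X\}$ to a round after $\Delta$ and to a round before $-\Delta$.

Let $p\le nL$ be the period of that chain. Suppose the directed path to $W$ has more than $np$ nodes after round $\Delta$. Two of them are then copies of one variable in rounds congruent modulo $p$. Removing the part between them and shifting the tail gives another descendant in $C^+(X)$. So $W$ can be taken no later than round $2\Delta$. By Proposition 1(b), the stretches of the bidirected paths outside $[-\Delta,\Delta]$ can be rerouted inside $[-3\Delta,3\Delta]$ without meeting round 0. Steering is therefore also a reachability question in a polynomial window. ∎

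**Proof of Proposition 7.** Fix a node $i$ in round $b$ and a starting round $a$. Let $\beta$ record all arms and values in rounds $a,\dots,a+\Lambda$ and $b-\Lambda,\dots,b$. There are $\mathrm{poly}(q)$ such records.

Suppose $i$ is quiet with starting round $a$. The arms in between are null. Since $\Lambda\ge L$, the values in between are determined by $\beta$ and the exogenous vector $\mathbf U$. Hence $z_i=f_{i,a,\beta}(\mathbf U)$ for a function that does not depend on the policy. Therefore
$$\max_\pi d_\pi(i,z)\le\sum_{a,\beta}P\big(f_{i,a,\beta}(\mathbf U)=z\big).$$
Summing over $i$ and $z$ gives at most the number of triples $(i,a,\beta)$, which is polynomial. ∎

We use three standard facts. Suppose $P'$ arises from $P=P^{M^*}_\pi$ by using the kernel $p_i^M$ at the nodes of a set $J$, where membership of $i$ in $J$ is decided before $i$ is generated. Coupling node by node gives
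$$\mathrm{TV}(P',P)\le\sum_i\mathbb E_P\big[e^M_i(z_i)\,\mathbf 1\{i\in J\}\big].\tag{2}$$
Next, let $P\ll P'$ be laws of a pair $(\xi,\zeta)$, and put $\kappa=\mathbb E_P\,\mathrm{TV}\big(P(\zeta\mid\xi),P'(\zeta\mid\xi)\big)$. The triangle inequality, applied with the intermediate law $P(\xi)P'(\zeta\mid\xi)$, gives
$$\kappa\le2\,\mathrm{TV}(P,P'),\tag{3}$$
$$\mathrm{TV}(P,P')\le\mathrm{TV}(P_\xi,P'_\xi)+\kappa.\tag{4}$$
Positivity of $M$ ensures absolute continuity wherever we need it.

**Proof of Proposition 8.** The probes are $\pi$ itself and all the policies $\pi_t$ defined below. Let $\bar e$ be the largest value of $\mathrm{Err}_M$ on them. Expectations refer to $M^*$.

By (2), it suffices to show that $\mathbb E_\pi e^M_j(z_j)\le\mathrm{poly}(q,H)\,\bar e$ for each node $j$. Let $b$ be the round of $j$, and put $b'=b-\Lambda-1$. If $j$ is not in a chain, or if $b'<1$, then $j$ is quiet whenever it is free, and we are done. So let $j$ lie in a chain $C$, with $b'\ge1$.

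*(Fixing the two ends.)* Split the trajectories into cases according to two pieces of data. The first is the last clamped node $X$ in rounds up to $b'$ that cuts $C$, if there is one. The second is the sequence $\alpha$ of arms in rounds $b'+1,\dots,b$. There are polynomially many cases. Fix one in which $j$ is free.

Let $a$ be the round of $X$ and let $C^+=C^+(X)$. If there is no such $X$, let $a=0$ and $C^+=C$. In either case $j\in C^+$.

Modify $\pi$ so that it always clamps $X$, never clamps a node that cuts $C$ in rounds $a+1,\dots,b'$, and always plays $\alpha$. Change an arm only where these conditions require it. The resulting policy $\hat\pi$ agrees with $\pi$ on the trajectories of our case. So the case contributes at most $\mathbb E_{\hat\pi}e^M_j(z_j)$.

Let $M'$ be the SCM that uses the mechanisms of $M$ on $C^+$ and those of $M^*$ elsewhere, with independent exogenous variables for the two parts. Since $X$ is clamped, every c-component of free nodes lies inside $C^+$ or outside it. The kernels of $M'$ are therefore $p^M_i$ on $C^+$ and $p^{M^*}_i$ elsewhere.

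For $a\le t\le b'$, let $\pi_t$ follow $\hat\pi$ through round $t$, play $\alpha$ in rounds $b'+1,\dots,b$, and play null arms otherwise. Truncate trajectories after round $b$, and put
$$\delta_t=\mathrm{TV}(P^{M'}_{\pi_t},P^{M^*}_{\pi_t}).$$
By (3), $\mathbb E_{\hat\pi}e^M_j(z_j)\le2\delta_{b'}$.

The context of a node of $C^+$ starts no earlier than round $a-\Lambda$. Under $\pi_a$, every free node of $C^+$ through round $b$ is therefore quiet. By (2), $\delta_a\le\bar e$.

*(Restoring one round.)* We claim that $\delta_{t+1}\le\delta_t+2\bar e$.

Let $h$ be the history through round $t$. Let $D(h)$ consist of the nodes that $\hat\pi$ clamps in round $t+1$ and all their descendants. Let $\xi$ consist of $h$ and the values outside $D(h)$, and let $\zeta$ be the values on $D(h)$. In either model, $\xi$ is the same function of the exogenous variables under $\pi_t$ and $\pi_{t+1}$. So under $\pi_{t+1}$, the laws of $\xi$ in $M'$ and $M^*$ are within $\delta_t$.

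Given $h$, all arms of $\pi_{t+1}$ are fixed, and so are the c-components of the free nodes. Consider such a component $K\subseteq C^+$ that meets $D(h)$. It avoids some node $X'$ clamped in round $t+1$, and contains a proper descendant of $X'$. The node $X'$ neither cuts nor steers $C$. Hence $K$ is disjoint from $C^+(X')=C^-(X')$ and lies within $\Delta$ rounds of $X'$. All nodes of $K$ are therefore quiet.

Let $J(h)$ be the set of nodes after round $t$ in all such components. Let $P'$ be the law under $\pi_{t+1}$ that uses $p_i^M$ on $J(h)$ and the true kernels elsewhere. By (2),
$$\mathrm{TV}(P',P^{M^*}_{\pi_{t+1}})\le\bar e.$$

Moreover, $P'$ and $P^{M'}_{\pi_{t+1}}$ give the same conditional law of $\zeta$ given $\xi$. To see this, note that $D(h)$ is closed under descendants. A factor in (1) can thus depend on $\zeta$ only if its node comes after round $t$ and lies in a component that meets $D(h)$. On all these nodes the two laws use the same kernels.

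By (3), this conditional law is within $2\bar e$ of the true one on average. Now (4) proves the claim.

It follows that $\delta_{b'}\le(2H+1)\bar e$. Summing over the cases and over $j$ completes the proof. ∎

**Proof of Proposition 9.** We use Maurey's sampling argument. Take one exogenous variable $U$, which enters at most two nodes. Replace its law $P$ by the empirical law $\hat P$ of $k$ independent draws.

Fix all other exogenous variables and a policy. The trajectory is then determined by the values of those two nodes, so at most $q^2$ trajectories are possible. Each occurs exactly when $U$ lies in a set $A$ of the form "these nodes output given values on given parent values". There are $\mathrm{poly}(q)$ such sets, and they do not depend on the policy.

For all policies at once, the change in total variation is thus at most the average of $q^2\sum_A|\hat P(A)-P(A)|$ over the other exogenous variables. Its expectation over the draws is at most $\mathrm{poly}(q)/\sqrt k$. Fix draws that achieve this bound.

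Treat the $O(H)$ exogenous variables in turn. For polynomial $k$, the total change is at most $\eta/2$. Every exogenous variable can now be taken uniform on $\{1,\dots,k\}$. Degrees in $G$ are bounded, so the mechanisms are tables of polynomial total size.

Let $\mathcal M_\eta$ contain all models given by such tables, modified so that each node is resampled uniformly with probability $\eta/(2nH)$. These models are positive, and the modification costs at most $\eta/2$. ∎

**Proof of Theorem 10.** The number of episodes is polynomial by Proposition 9. By Hoeffding's inequality, with probability $1-\delta$ all tested frequencies are within $\eta$ of their true values. Assume this event.

The model $\bar M$ is never deleted. For a survivor $M$ and a tested policy, consider the event on which $M$ gives higher probability than $\bar M$. The test shows that the two laws are within $4\eta$, so $M$ is within $5\eta$ of $M^*$ under that policy. By (3), $\mathrm{Err}_M\le10nH\eta$ on every tested policy.

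Let $\Pi$ be the set of tested policies, and put
$$\Phi=\sum_{i,z}\max_{\pi''\in\Pi}d_{\pi''}(i,z),$$
with $\Phi=0$ initially. By Proposition 7, $\Phi\le\Gamma$.

Suppose an iteration finds $M_1,M_2$ and $\pi$. One of the two models, say $M$, is more than $\rho/2$ from $M^*$ under $\pi$. By Proposition 8, some probe $\pi'$ has $\mathrm{Err}_M(\pi')>\rho/(2\Gamma)$. Since $0\le e_i^M\le1$,
$$\mathrm{Err}_M(\pi')\le\sum_{i,z}\Big(d_{\pi'}(i,z)-\max_{\pi''\in\Pi}d_{\pi''}(i,z)\Big)_+ +\sum_{\pi''\in\Pi}\mathrm{Err}_M(\pi'').$$
The last sum is at most $I\Gamma\cdot10nH\eta=\rho/(4\Gamma)$. So the iteration increases $\Phi$ by more than $\rho/(4\Gamma)$. This cannot happen $I$ times.

The loop therefore ends with all survivors within $\rho$ of $\bar M$, and hence within $2\rho$ of $M^*$, under every policy. Their values are accurate to $2\rho H$. The returned policy loses at most $4\rho H=\varepsilon$. ∎

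## Appendix D: Hidden states

**Proof of Proposition 5.** Let $G$ now be the projection, and let $n$ count hidden variables too. The graph is shift-invariant, and (1) holds for it [Tian and Pearl, 2002b]. Only the bound on the lengths of edges can fail. We check each use of that bound.

Finite c-components still have at most $n$ nodes, and there are finitely many c-components up to shift. A chain has some period $p$. Choose a finite connected subset that contains all its nodes in $2p$ consecutive rounds. The shifts of this subset by multiples of $p$ overlap consecutively and cover the chain. So Proposition 1(b) holds with a larger constant $\Delta$, using edges of bounded length. We take $\Delta$ to bound the span of finite c-components as well.

Call an observed node $W_s$ *deep* if it ends a directed path with more than $n$ other nodes, all hidden. Such a path repeats a hidden variable at some distance $p'\ge1$. Consequently all the nodes $W_{s+kp'}$, for $k\in\mathbb Z$, are pairwise joined by bidirected edges. A deep node of $\mathbf T$ thus lies in a chain that no node cuts, and it lies in $C^+(X)$ for every other node $X$. A node that is not deep has all its parents within $(n+1)L$ rounds. We enlarge $\Lambda$ accordingly.

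The upper bounds limit the distance to parents in three places: for finite c-components, for $C^+(X)$ when $X$ cuts $C$, and for the components that define $J(h)$. None of these sets contains a deep node.

In the reduced model, $\mathbf T$ keeps the hidden nodes that feed it through hidden paths. In the model $M'$ of Proposition 8, the two parts use separate copies of the hidden nodes. In Proposition 7, the record $\beta$ also lists hidden values, so it still determines the intervening rounds together with $\mathbf U$. Proposition 9 is applied before projecting. With these changes the upper bounds hold as written.

The lower bounds use only projected edges of bounded length. Each is realized by copying its message or exogenous variable along the corresponding hidden path. This adds boundedly many coordinates to each hidden node and boundedly many rounds to the horizon. ∎
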